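# An Elementary Proof of the User Satisfaction and Creator Productivity Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

On content platforms, the precision of the recommender affects both what users see and how much creators produce. Yao et al. (2024a) formalize this as a trade-off theorem: as matching becomes more precise, equilibrium user satisfaction rises while total production eventually falls. We give a short proof that compares two equilibria directly and uses no implicit function theorem or matrix algebra. Traffic moves from creators below a score threshold to creators above it, and each half of the theorem follows by summing one inequality over the creators. The proof also gives an explicit precision beyond which production falls. The original statement omits a participation condition and a curvature condition on which its proof relies. We prove the theorem under weaker forms of both, and show that it is false if either is dropped.

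## 1. Introduction

Platforms for user-generated content depend on creators who compete for algorithmically allocated traffic. A recommender that concentrates traffic on the most relevant creators serves its users well, but it may weaken the incentive to produce. Yao et al. (2024a) study this tension in a game called Cournot Content Creation Competition ($C^4$). Their central result, Theorem 2 of that paper, concerns a homogeneous user population. It says that user satisfaction $U$ is strictly increasing in the matching precision $\beta$, and that content volume $V$ is strictly decreasing for large $\beta$.

The equilibrium has no closed form. The original proof differentiates it implicitly, inverts an $n\times n$ Jacobian by the Sherman–Morrison formula, and signs the result using two Cauchy–Schwarz inequalities and a pairwise comparison. It also relies on a separate uniqueness theorem and on a reduction to games in which no traffic share exceeds $1/3$.

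We avoid these steps by following the traffic. When $\beta$ rises, some creators win traffic and others lose it, and every winner is more relevant than every loser. This already proves that $U$ rises. For large $\beta$, a loser cuts more output per unit of lost traffic than a winner adds per unit of gained traffic. Total traffic is fixed, so $V$ falls.

We make three contributions: (a) **a simpler proof** of the trade-off from first principles, including existence and uniqueness of the equilibrium; (b) **an explicit threshold** for the decline of $V$; and (c) **a precise scope** for the theorem. Read literally, for all increasing convex costs, the original statement is false. Our version covers the setting in which the original proof works, namely interior equilibria and smooth costs with positive second derivative. It also covers the power costs used in the original experiments.

## 2. Related Work

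Many models of creator competition let creators choose what to produce (Hron et al., 2022; Jagadeesan et al., 2022; Yao et al., 2023). Competition in quantity appears in Yao et al. (2024b) and in the $C^4$ model. The model, the trade-off, and the idea of exploiting the large ratios $e^{\beta(w_i-w_j)}$ are due to Yao et al. (2024a). We know of no other proof of their trade-off theorem.

With one user, $C^4$ is a biased lottery contest (Tullock, 1980), and our tools come from that literature. Lemma 1 is a version of the share-function method of Szidarovszky and Okuguchi (1997) and Cornes and Hartley (2005), which we prove in full. Its auxiliary objective resembles the modified utilities of Johari and Tsitsiklis (2004). Expressing efforts through winning probabilities is central to the work of Fu and Wu (2020) on optimal biases. Acemoglu and Jensen (2013) develop comparative statics for general aggregative games.

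Our argument for $U$ is the classical single-crossing argument for monotone likelihood ratios (Karlin and Rubin, 1956), applied to equilibrium shares. What we add is this application, the output comparison that handles $V$, and the counterexamples. Appendix B follows the monotonicity approach of Rosen (1965), which Xu et al. (2022) also use for contests with several battles.

## 3. The Cournot Content Creation Competition

We recall the model of Yao et al. (2024a).

1. **Creators and users.** There are $n\ge2$ creators and $m$ users. Creator $i$ has relevance score $w_{ij}\in[0,1]$ for user $j$. She chooses an output $x_i\ge0$ and is *active* if $x_i>0$. Her cost $c_i:[0,\infty)\to\mathbb R$ is convex and strictly increasing, hence continuous and unbounded. We write $c_i^-$ and $c_i^+$ for its left and right derivatives, with $c_i^-(0)=0$.

2. **Matching.** The unit of traffic of user $j$ is divided in proportion to $x_ie^{\beta_jw_{ij}}$, where $\beta_j\ge0$ is the precision. If nobody is active, the traffic may be divided arbitrarily or discarded.

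3. **Utility.** Each creator receives her traffic minus her cost:
$$u_i(\boldsymbol x)=\sum_{j=1}^m\frac{x_ie^{\beta_jw_{ij}}}{\sum_kx_ke^{\beta_jw_{kj}}}-c_i(x_i).$$

**Definition 1.** A profile $\boldsymbol x$ is a *pure Nash equilibrium* (PNE) if $u_i(\boldsymbol x)\ge u_i(y,\boldsymbol x_{-i})$ for all $i$ and all $y\ge0$.

Every PNE has at least two active creators. Indeed, a lone active creator gains by halving her output. If nobody is active, a creator with the least traffic gains by producing a tiny amount.

Except in Theorem 1 and Appendix B, we take $m=1$ and drop the user index.

## 4. The PNE and Its Share Functions

For a nonzero profile, put
$$S=\sum_kx_ke^{\beta w_k},\qquad t_i=\frac{e^{\beta w_i}}{S},\qquad P_i=t_ix_i .$$
Thus $P_i$ is the traffic share of creator $i$, and $t_i$ is her traffic per unit of output. When some rival is active, her share is concave in $x_i$, with derivative $t_i(1-P_i)$. So a nonzero profile is a PNE exactly when every pair $(t,p)=(t_i,P_i)$ satisfies
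$$c_i^-(p/t)\ \le\ t(1-p)\ \le\ c_i^+(p/t). \tag{1}$$
Note that (1) forces $p<1$, so it guarantees an active rival.

Condition (1) involves the other creators and the precision only through $t$. The next lemma solves it for $p$. Fix $L>0$ with $Lc_i^-(L)\ge1/4$ for all $i$, and put $C=\max_ic_i^+(L)$. These constants depend only on the costs.

**Lemma 1.** *For each $i$ and $t>0$, condition (1) has a unique solution $p=\varphi_i(t)\ge0$. Moreover:*

1. *$\varphi_i$ is continuous, nondecreasing, and strictly increasing where it is positive.*
2. *$\varphi_i(t)\le Lt$ and $1-\varphi_i(t)\le C/t$.*
3. *For each $\beta\ge0$ there is a unique PNE, and it satisfies $P_i=\varphi_i(t_i)$.*

The proof is in Appendix A.1, and it is all the preparation that the trade-off needs. For completeness, Appendix B gives a short proof of the equilibrium theorem of Yao et al. (2024a) for any number of users. We do not use that theorem elsewhere.

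**Theorem 1.** *Every $C^4$ game has a unique PNE.*

## 5. The Trade-Off Between Satisfaction and Volume

**Definition 2.** At the PNE with precision $\beta$, *user satisfaction* and *content volume* are
$$U(\beta)=\sum_iw_iP_i,\qquad V(\beta)=\sum_ix_i .$$

We use two conditions.

- **(A)** At each $\beta\ge0$, the active creators do not all have the same score.
- **(B)** The costs are twice differentiable on $(0,\infty)$, and there is $\rho\ge1$ such that $xc_i''(x)\le(\rho-1)c_i'(x)$ for all $i$ and all $0<x\le L$.

Let $\gamma$ be the smallest positive difference between two scores.

**Theorem 2.** *Let a $C^4$ game with $m=1$ satisfy (A).*

1. *$U$ is strictly increasing on $[0,\infty)$.*
2. *If (B) also holds, then $V$ is strictly decreasing on $[\beta_0,\infty)$, where*
$$\beta_0=\frac1\gamma\,\ln\max\{2\rho,\ 16LC\}>0 .$$

The proof, in Appendix A.2, rests on two inequalities. Raise the precision, and let $d_k$ be the change in the share of creator $k$. We find numbers $\tau$ and $t>0$, common to all creators, such that
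$$w_kd_k\ge\tau d_k\qquad\text{and, beyond }\beta_0,\qquad(\text{change in }x_k)\le d_k/t .$$
Since $\sum_kd_k=0$, summing over $k$ gives the two parts.

**Relation to the original statement.** Yao et al. (2024a) state these conclusions assuming only that the scores are not all equal. Their proof uses two further premises, which imply ours.

First, it takes every creator to be active (see their Corollary 1 and Appendix A.1). Together with unequal scores, this gives (A). By (1), every creator is indeed active whenever all $c_i^+(0)=0$.

Second, it uses $c_i''>0$ on a compact range of outputs that includes $0$. If $c_i''$ is continuous and positive on $[0,L]$, then $c_i'(x)\ge x\min_{[0,L]}c_i''$ there, and (B) follows.

Condition (B) also admits linear costs and power costs. For $c_i(x)=k_ix^\rho$ with $\rho>1$ and unequal scores, both conditions hold, and the smallest admissible $L$ gives
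$$\beta_0=\frac1\gamma\ln\max\Big\{2\rho,\ \frac{4\max_ik_i}{\min_ik_i}\Big\}.$$
For the costs in the original experiments, $\rho=1.5$ and $k_i\in[0.1,0.5]$, so $\beta_0\le(\ln20)/\gamma$.

Neither condition can simply be deleted, even for strictly convex costs.

**Proposition 1.** *Let $n=3$, $(w_1,w_2,w_3)=(1,1,0)$ and $c_1(x)=c_2(x)=x^2/2$.*

1. *If $c_3(x)=x+x^2/2$, then (B) holds, but $U$ and $V$ are constant.*
2. *There is a cost $c_3$, smooth on $(0,\infty)$ with $c_3''\ge1$, for which every creator is always active, but $V$ is strictly increasing on intervals of arbitrarily large $\beta$.*

Appendix A.3 proves this and identifies the steps of the original argument that need repair.

## 6. Conclusion

The trade-off in $C^4$ games follows from conservation of traffic. Higher precision moves traffic toward more relevant creators, and at high precision their added output is smaller than the output that the others withdraw. The first effect needs no smoothness of the costs, while the second needs some control of their curvature. Like the original theorem, ours concerns a homogeneous user population. With several user types a creator's share no longer depends on a single number, and we leave that case open.

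## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Condition (1) says that $p$ maximizes the strictly concave function $p-p^2/2-c_i(p/t)$ over $p\ge0$. This function decreases for $p\ge1$, so it has a unique maximizer, which lies in $[0,1]$.

1. The unique maximizer of a jointly continuous function over a compact interval is continuous in the parameter, so $\varphi_i$ is continuous. Now let $t<\hat t$, $p=\varphi_i(t)>0$ and $\hat p=\varphi_i(\hat t)$. If $\hat p\le p$, then $\hat p/\hat t<p/t$, and convexity gives
$$\hat t(1-\hat p)\le c_i^+(\hat p/\hat t)\le c_i^-(p/t)\le t(1-p).$$
This is impossible, because $\hat t>t$ and $1-\hat p\ge1-p>0$. Hence $\hat p>p$.

2. Put $p=\varphi_i(t)$ and $x=p/t$. By (1), $xc_i^-(x)\le p(1-p)\le1/4$, so $x\le L$. Then $t(1-p)\le c_i^+(L)\le C$.

3. By (1), the PNEs correspond one-to-one to the roots $S>0$ of
$$\sum_i\varphi_i(e^{\beta w_i}/S)=1.$$
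By part 1, the left side is continuous in $S$ and strictly decreasing while positive. By part 2, it tends to $n\ge2$ as $S\to0$ and to $0$ as $S\to\infty$. So there is exactly one root. ∎

### A.2 Proof of Theorem 2

Fix $0\le\beta<\hat\beta$, and mark equilibrium quantities at $\hat\beta$ with a hat. Put $d_k=\hat P_k-P_k$, so that $\sum_kd_k=0$. Define $\tau$ by $\hat S/S=e^{(\hat\beta-\beta)\tau}$. Then
$$\hat t_k/t_k=e^{(\hat\beta-\beta)(w_k-\tau)} . \tag{2}$$

**Satisfaction rises.** By (2) and Lemma 1, $(w_k-\tau)d_k\ge0$ for every $k$. The inequality is strict if $P_k>0$ and $w_k\ne\tau$, and (A) provides such a $k$. Therefore
$$U(\hat\beta)-U(\beta)=\sum_kw_kd_k=\sum_k(w_k-\tau)d_k>0 .$$

**Volume falls.** Let $\beta\ge\beta_0$. Call $k$ a *winner* if $d_k>0$ and a *loser* if $d_k<0$. There is a winner, because $U$ has changed. Let $i$ be a winner with the smallest $t_i$. We claim that
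$$\hat x_k-x_k\le d_k/t_i\quad\text{for every }k,\text{ strictly for winners.} \tag{3}$$
Summing (3) gives $V(\hat\beta)-V(\beta)<0$, as required. There are three cases.

*If $d_k=0$,* then by Lemma 1 either both shares vanish or $\hat t_k=t_k$. In both cases $\hat x_k=x_k$.

*If $k$ is a winner,* then $\hat t_k>t_k\ge t_i$, so
$$\hat x_k-x_k=\frac{\hat P_k}{\hat t_k}-\frac{P_k}{t_k}<\frac{d_k}{t_k}\le\frac{d_k}{t_i}.$$

*If $k$ is a loser,* then $w_k<\tau<w_i$ by (2), so $t_i/t_k\ge e^{\beta\gamma}\ge\max\{2\rho,16LC\}$. Part 2 of Lemma 1 gives $x_k\le L$ and
$$P_k^2\le P_k(1-P_i)\le Lt_k\cdot\frac{C}{t_i}\le\frac1{16}.$$
Hence $\hat P_k<P_k\le1/4$. Consider the continuous increasing function $h(x)=xc_k'(x)$, with $h(0)=0$. By (1), $h(x_k)=P_k(1-P_k)$, and likewise at $\hat\beta$. Thus
$$h(x_k)-h(\hat x_k)=|d_k|\,(1-P_k-\hat P_k)\ge|d_k|/2 .$$
In particular $\hat x_k<x_k$. For $\hat x_k<x<x_k$, condition (B), convexity and (1) give
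$$h'(x)\le\rho c_k'(x)\le\rho c_k'(x_k)\le\rho t_k\le t_i/2 .$$
By the mean value theorem, $x_k-\hat x_k\ge|d_k|/t_i$, which is (3). ∎

### A.3 Proof of Proposition 1

1. Condition (B) holds with $\rho=2$. The profile $(\frac12,\frac12,0)$ has $t_1=t_2=1$ and $t_3=e^{-\beta}\le1=c_3^+(0)$. It therefore satisfies (1) for every $\beta\ge0$, and $U\equiv V\equiv1$.

2. Choose a smooth function $g\ge1$ on $(0,\infty)$ that is integrable near $0$ and has $g(2^{-k})>8^k$ for all $k\ge1$. For instance, add to the constant $1$ disjoint bumps of height $8^k$ and area at most $2^{-k}$. Define $c_3$ by $c_3''=g$ and $c_3(0)=c_3'(0)=0$. All marginal costs vanish at $0$, so all creators are always active.

   For small $y>0$, define $q\in(0,\frac12)$, $z$ and $\beta(y)$ by
$$q(1-q)=yc_3'(y),\qquad z=\tfrac12\sqrt{1-q^2},\qquad e^{\beta(y)}=\frac{y(1-q)}{2zq}=\frac{(1-q)^{3/2}}{(1+q)^{1/2}\,c_3'(y)} .$$
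At precision $\beta(y)$, the profile $(z,z,y)$ has shares $(\frac{1-q}2,\frac{1-q}2,q)$. It satisfies $x_ic_i'(x_i)=P_i(1-P_i)$ for each $i$, so it is the PNE. Since $q$ and $c_3'$ increase with $y$, the function $\beta(y)$ is strictly decreasing. It is continuous and tends to $\infty$ as $y\to0$.

   We have $q\ge yc_3'(y)\ge y^2$ and $q'=(c_3'(y)+yg(y))/(1-2q)\ge yg(y)$. Since $V=y+\sqrt{1-q^2}$,
$$\frac{dV}{dy}=1-\frac{qq'}{\sqrt{1-q^2}}\le1-y^3g(y).$$
This is negative near $y=2^{-k}$. So $V$ is strictly increasing in $\beta$ near $\beta(2^{-k})$ for all large $k$. ∎

**Remark.** The first example shows that a creator need not be active, contrary to Appendix A.1 of Yao et al. (2024a). The second relates to the last estimate in their Appendix A.2. There the term $P_i\delta_i$, in their notation, should be $P_i/\delta_i=P_i+(1-P_i)x_ic_i''/c_i'$, which is the quantity that (B) bounds.

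Their reduction to $P_i\le1/3$ also fails. It replaces each creator by three copies with cost $c_i/3$. If $P_i$ denotes the combined share of the copies, the equilibrium condition becomes $x_ic_i'=P_i(1-P_i/3)$ instead of $x_ic_i'=P_i(1-P_i)$, so the equilibrium changes. Our proof needs no such reduction.

## Appendix B. Several Users: Proof of Theorem 1

For $\boldsymbol x\ne0$, put $a_{ij}=e^{\beta_jw_{ij}}\ge1$, $S_j=\sum_ka_{kj}x_k$ and $P_{ij}=a_{ij}x_i/S_j$. The marginal traffic of creator $i$ is
$$r_i(\boldsymbol x)=\sum_j\frac{a_{ij}(1-P_{ij})}{S_j}.$$

**Uniqueness.** At a PNE, $c_i^-(x_i)\le r_i(\boldsymbol x)\le c_i^+(x_i)$. By convexity, any two PNEs $\boldsymbol x,\boldsymbol y$ therefore satisfy
$$\sum_i(x_i-y_i)\big(r_i(\boldsymbol x)-r_i(\boldsymbol y)\big)\ge0 .$$
Fix a user $j$, let $p,q$ be her share vectors under $\boldsymbol x,\boldsymbol y$, and put $\lambda=S_j(\boldsymbol y)/S_j(\boldsymbol x)$. Her contribution to the sum is
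$$\sum_i(p_i-\lambda q_i)\Big(1-p_i-\frac{1-q_i}\lambda\Big)=-\|p-q\|^2-\frac{(\lambda-1)^2}{\lambda}\big(1-\langle p,q\rangle\big).$$
Two creators are active, so $\langle p,q\rangle\le\max_ip_i<1$. Every contribution is thus nonpositive and must vanish. This gives $p=q$ and $\lambda=1$, so $\boldsymbol x=\boldsymbol y$.

**Existence.** We use the standard existence theorem for concave games (Rosen, 1965, Theorem 1). A game with finitely many players has a PNE if its strategy sets are compact intervals and its payoffs are continuous and concave in each player's own strategy.

Choose $R>1$ with $c_i(R)>c_i(1)+m$ for all $i$. For $0<\varepsilon<1$, let $\boldsymbol x^\varepsilon$ be a PNE of the game restricted to $[\varepsilon,R]^n$. Any output of at least $R$ is strictly worse than output $1$. Hence $x_i^\varepsilon$ is a best response in all of $[\varepsilon,\infty)$, and $r_i(\boldsymbol x^\varepsilon)\le c_i^+(R)$. Summing over $i$ and keeping only the first user gives
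$$\frac{n-1}{S_1(\boldsymbol x^\varepsilon)}\le\sum_ic_i^+(R).$$
So along some sequence $\varepsilon\to0$, the profiles $\boldsymbol x^\varepsilon$ converge to a profile $\boldsymbol x\neq0$.

Payoffs are continuous away from the origin, so $u_i(\boldsymbol x)\ge u_i(y,\boldsymbol x_{-i})$ for all $y>0$. A lone active creator would gain by halving her output, so at least two creators are active. The inequality then extends to $y=0$ by continuity, and $\boldsymbol x$ is a PNE. ∎
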